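\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathsf{E}}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\bf Change-Point Inference at Candidate Dates: Validity Under Stationarity Alone and Near-Oracle Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We propose a locally self-normalized score for testing and estimating mean changes at candidate dates that are fixed in advance. The resulting randomized tests have finite-sample level whenever the noise has strictly stationary increments. Gaussianity, moments, mixing and invariance principles are not required for this. Suppose in addition that the increments have finite variance and that no other change lies within distance $d$ of a candidate. At fixed error probabilities, a change at that date is then detected once it exceeds a constant multiple of the standard error of generalized least squares, computed with the true covariance from a constant fraction of the surrounding $2d$ observations. The constants do not depend on the noise. If the fraction is reduced by a factor of order $\log d$, our confidence set has the oracle's order of length, and our estimator attains the oracle's mean squared error within a factor $1+\gamma$ outside an event of probability $\gamma$. When $d$ is proportional to the sample size $n$, a small multiple of $\alpha n$ dates can be searched at level $\alpha$. We show that this order cannot be exceeded under stationarity alone.
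\end{abstract}

\section{Introduction}

Serial dependence is the main obstacle to deciding whether the mean of a time series has changed. It determines the null distribution of a test, and it also determines which contrast of the data is informative. If the covariance were known, one would estimate a change point (CP) effect by generalized least squares (GLS), as in the intervention analysis of \citet{box1975}. Feasible versions of GLS estimate the spectrum first; see \citet{hannan1963}, \citet{kay1999}, \citet{hidalgo2002} and \citet{keshavarz2018}. Their guarantees are asymptotic and need a regular spectrum or a parametric model.

Self-normalization \citep{lobato2001} avoids estimating the long-run variance. It was adapted to one CP by \citet{shao2010}, and to several CPs by \citet{zhang2018} and \citet{zhao2022}. \citet{cheng2024} normalized local contrasts by local data and averaged the resulting scores over time. \citet{heinrichs2026} recently allowed non-stationary noise. These tests rest on a Gaussian approximation of the partial sums, whose accuracy depends on the unknown dependence. For this reason, \citet{cheng2024} adjust their critical values by the lag-one autocorrelation, and estimate the Hurst parameter under long memory. Even so, the simulations in their arXiv version include an ARMA$(1,1)$ model with $n=200$ in which the $5\%$ tests reject more than $30\%$ of the time.

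There are also finite-sample results. For a fixed design, \citet{potscher2018} gave conditions under which a critical value controls the size over all spectral densities, working mainly with Gaussian errors. Comparing a statistic with its time shifts is valid for every stationary series \citep{besag1989,harris2020}, and related comparisons were used by \citet{andrews2003} and \citet{chernozhukov2021}. These arguments do not say how to find a statistic as accurate as GLS when nothing is known about the noise.

In this paper, we construct such a statistic. It learns a filter from the data around a candidate date. Although the number of filter coefficients can be proportional to the number of observations, two deterministic inequalities rule out overfitting at most positions of \emph{any} real sequence. Stationarity makes the candidate date a typical position. We obtain the following results for noise with stationary increments.
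\begin{enumerate}
\item Tests, confidence sets and a false discovery rate procedure are valid at every sample size. The confidence sets require that no other change be nearby.
\item If the increments have finite variance, an isolated change is detected as well as by GLS on a constant fraction of the data, up to constants that are free of the noise.
\item Under the same conditions, and with a further logarithmic reduction of the fraction, the size of the change is estimated with an oracle inequality whose leading constant is arbitrarily close to one, outside an event of small probability.
\end{enumerate}
To our knowledge, no earlier procedure has the second or third property without assumptions on the distribution or the dependence of the noise. Unlike the test of \citet{cheng2024}, ours does not search all dates. We prove that no test with the first property can do so, and we find the order of the largest list of dates that can be searched.

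The paper is organized as follows. Section \ref{sec:setup} states the model and the oracle. Section \ref{sec:main} presents the statistic and the main theorems. Section \ref{sec:general} extends them to other shapes of change and other estimators. Section \ref{sec:disc} gives lower bounds and discusses related methods and implementation. All proofs are in the Appendix.

\section{The model and the oracle}\label{sec:setup}

Let $X_i=\mu_i+Z_i$ for $i=1,\ldots,n$, where the $\mu_i$'s are deterministic. Write
\[
Y_t=X_{t+1}-X_t=\Delta_t+\xi_t,\qquad \Delta_t=\mu_{t+1}-\mu_t,\qquad \xi_t=Z_{t+1}-Z_t .
\]
The CPs are the dates $t$ with $\Delta_t\neq0$. The null hypothesis $H_0$ is that there are none.

\begin{assumption}\label{as:stat}
The sequence $\{\xi_t:t\in\mathbb{Z}\}$ is strictly stationary.
\end{assumption}

Assumption \ref{as:stat} holds for every stationary noise and every noise with stationary differences. The noise need not be ergodic, and its law may depend on $n$.

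Fix an integer $d$. A date $k\in\{d,\ldots,n-d\}$ is \emph{isolated} if $\Delta_t=0$ for $0<|t-k|<d$. It is \emph{null} if, in addition, $\Delta_k=0$. The mean is unrestricted elsewhere. When $\E\xi_0^2<\infty$, define
\begin{equation}\label{eq:oracle}
s(h)^2=\min\Big\{\E\Big(\sum_{|i|<h}a_i\xi_i\Big)^2: a_0=1\Big\},\qquad h=1,2,\ldots.
\end{equation}
For centered noise, an isolated $k$ and $h\le d$, this is the variance of the best linear unbiased estimator of $\Delta_k$ from $X_{k-h+1},\ldots,X_{k+h}$. That estimator is GLS with the true covariance, and we call it the \emph{oracle}.

The difference of two local means is one of the filters in \eqref{eq:oracle}. For centered stationary $Z$, it gives $s(h)^2\le4h^{-2}\Var(Z_1+\cdots+Z_h)$. So $s(h)=O(h^{-1/2})$ under short memory, and $s(h)=O(h^{H-1})$ if this variance is $O(h^{2H})$. The oracle can be much better than local means. If $\xi_t=\varepsilon_t+\varepsilon_{t-1}$ for white noise $\varepsilon_t$ of unit variance, then $s(h)^2=2/h$, whereas the variance of the difference of local means grows linearly in $h$.

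\section{Locally self-normalized filter statistic}\label{sec:main}

Choose a filter length $m\le d/2$, and put
\[
N=d-m+1,\qquad K=N/m .
\]
For a candidate date $k\in\{d,\ldots,n-d\}$, draw $U$ uniformly from $\{1,\ldots,N\}$, independently of the data. Define the local sample
\[
x_t=Y_{k+t-U},\qquad 2-m\le t\le N+m-1 .
\]
The candidate is at position $U$ of $x$. For any vector $x$ with these indices and for $1\le t\le N$, define symmetric $m\times m$ matrices $G=G(x)$ and $B_t=B_t(x)$ by
\[
G_{pq}=\frac12\sum_{i=2-m}^{N}\big(x_{i+p}x_{i+q}+x_{i+m-1-p}\,x_{i+m-1-q}\big),\qquad
(B_t)_{pq}=\frac{x_{t+p-q}+x_{t-p+q}}{2},
\]
where $0\le p,q\le m-1$. The matrix $G$ is an unnormalized local autocovariance matrix, averaged over the two directions of time. With $W=(G+\lambda I)^{-1}$, the ratio $\tr(B_tW)/\tr W$ is a filter of $x$ that has coefficient one at $x_t$. It gives most weight to the frequencies at which the data are quiet.

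The contrast, the self-normalizer and their maximal ratio are
\begin{equation}\label{eq:tau}
\begin{gathered}
L_t(\lambda)=\sqrt\lambda\,\tr\{B_t(G+\lambda I)^{-1}\},\qquad
V(\lambda)=1+\lambda\tr(G+\lambda I)^{-1},\\
\tau_t(x)=\sup_{\lambda>0}\frac{|L_t(\lambda)|}{V(\lambda)} .
\end{gathered}
\end{equation}
The statistic $\tau_t$ is scale invariant. The score and the $p$-value of date $k$ are
\[
T_n(k)=\frac{2K}{3}\,\tau_U(x)^2,\qquad
p(x)=\frac1N\#\{1\le t\le N:\tau_t(x)\ge\tau_U(x)\}.
\]
Let $e_t$ be the $t$th unit vector. Inverting the test gives the confidence set
\[
\cC=\{\delta\in\mathbb{R}:p(x-\delta e_U)>\alpha\}.
\]

Now let $\cA\subset\{d,\ldots,n-d\}$ be a non-random list of candidate dates. Following \citet{cheng2024}, we aggregate the scores by their mean,
\[
T_n=\frac1{|\cA|}\sum_{k\in\cA}T_n(k),
\]
and reject $H_0$ if $T_n\ge1/\alpha$. To select dates, we use the rule of \citet{wang2022}. Find the largest $j$ such that at least $j$ scores reach $|\cA|/(\alpha j)$, and report the dates of those scores. If there is no such $j$, report nothing.

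\begin{theorem}[Finite-sample validity]\label{thm:valid}
Suppose Assumption \ref{as:stat} holds and $0<\alpha<1$.
\begin{enumerate}
\item[(i)] If $k$ is null, then $\E T_n(k)\le1$ and $\pr\{p(x)\le\alpha\}\le\alpha$. For all data, $p(x)\le1/T_n(k)$.
\item[(ii)] Under $H_0$, $\pr(T_n\ge1/\alpha)\le\alpha$. For every mean sequence, the expected proportion of null dates among the reported dates is at most $\alpha$.
\item[(iii)] If $k$ is isolated, then $\pr(\Delta_k\in\cC)\ge1-\alpha$.
\end{enumerate}
\end{theorem}

Thus one critical value serves for short memory, long memory, unit roots and infinite variance. If ties are broken at random, the $p$-value of a null date is exactly uniform on $\{1/N,\ldots,1\}$. The next theorem shows that this validity is compatible with adaptation to every covariance.

\begin{theorem}[Power]\label{thm:power}
Suppose Assumption \ref{as:stat} holds and $\E\xi_0^2<\infty$. If $k$ is isolated and $\Delta_k\ne0$, then
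\[
\pr\Big\{T_n(k)<\frac{K}{4000}\Big\}\le\frac{2500}{K}+\frac{5K\,s(\lceil m/4\rceil)^2}{\Delta_k^2}.
\]
\end{theorem}

\begin{corollary}[Multiple changes]\label{cor:multi}
Suppose Assumption \ref{as:stat} holds and $\E\xi_0^2<\infty$. Let $0<\beta<1$, $M\ge1$ and $K\ge8000\,\ell$, where $\ell=\max\{|\cA|/(\alpha M),1/\beta\}$. Suppose that $M$ dates in $\cA$ are isolated CPs with
\[
|\Delta_k|\ge(10K/\beta)^{1/2}\,s(\lceil m/4\rceil).
\]
Then $H_0$ is rejected with probability at least $1-2\beta$, and each of these $M$ dates is reported with probability at least $1-3\beta$.
\end{corollary}

Here and below, $c$ and $C$ denote positive absolute constants. If $d\ge C\ell$, the largest $m$ allowed by Corollary \ref{cor:multi} gives the sufficient condition
\begin{equation}\label{eq:threshold}
|\Delta_k|\ge C(\ell/\beta)^{1/2}\,s(\lceil cd/\ell\rceil).
\end{equation}
This choice of $m$ does not involve the noise. The choice $M=1$ is always available if the number of CPs is unknown.

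For a single date and fixed $\alpha$ and $\beta$, the right side of \eqref{eq:threshold} is a constant times the oracle's standard error on a constant fraction of the data. The same holds for a long list in which a fixed proportion of the dates are such CPs. With $d$ proportional to $n$, one test therefore attains the rates $n^{-1/2}$ and $n^{H-1}$ of Section \ref{sec:setup}, and the rate $n^{-1/2}$ in the integrated example given there. At the other extreme, sufficiently large isolated changes are detected in any list of at most $c\alpha d$ dates, provided that $d\ge C/\beta$.

We turn to estimation. Let $\widehat\Delta$ be the smallest minimizer of $\delta\mapsto\tau_U(x-\delta e_U)$, with $\widehat\Delta=x_U$ if there is none. Put $\widehat x=x-\widehat\Delta e_U$, and take one correction step:
\begin{equation}\label{eq:est}
\widetilde\Delta=\widehat\Delta+\frac{\tr\{B_U(\widehat x)G(\widehat x)^{-1}\}}{\tr G(\widehat x)^{-1}} .
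\end{equation}
The correction is omitted if $G(\widehat x)$ is singular.

\begin{theorem}[Oracle inequalities]\label{thm:est}
Suppose Assumption \ref{as:stat} holds, $\E\xi_0^2<\infty$, and $k$ is isolated.
\begin{enumerate}
\item[(i)] Let $0<\beta\le\alpha$ and $K\ge4000\log(3m)/\beta$. With probability at least $1-3\beta$, every $\delta\in\cC$ satisfies $|\delta-\Delta_k|\le90\,s(\lceil m/4\rceil)/\beta$.
\item[(ii)] There is an absolute constant $C$ with the following property. If $0<\gamma<1$ and $K\ge C\log(3m)/\gamma^2$, then there is an event $\Omega$ with $\pr(\Omega)\ge1-\gamma$ such that
\[
\E\big\{(\widetilde\Delta-\Delta_k)^2\,1_\Omega\big\}\le(1+\gamma)\,s(\lceil\gamma m/8\rceil)^2 .
\]
\end{enumerate}
\end{theorem}

In part (ii), the oracle may use of the order of $\gamma^3d/\log d$ observations on each side. The bound has no additive remainder, so it remains informative however small $s(h)$ is relative to the data. In particular, take $m=\lfloor\sqrt d\rfloor$ and let $d\to\infty$ for a fixed noise. Outside events of arbitrarily small probability, $\widetilde\Delta$ then does as well as the best linear interpolator based on the whole sequence \citep{kolmogorov1941}.

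\begin{remark}[Individual sequences]\label{rem:indiv}
The proof of Theorem \ref{thm:est}(ii) is deterministic until its last step. Let $z$ be any real vector, and let $\widetilde\Delta_t(z)$ be \eqref{eq:est} with $x=z$ and $U=t$. Then $z_t-\widetilde\Delta_t(z)$ does not depend on $z_t$, so it predicts $z_t$ from the other entries. Under the condition on $K$ in part (ii), discard at most $\gamma N$ suitable positions. The sum of squared prediction errors over the remaining positions is at most $1+\gamma$ times the residual sum of squares, over the whole vector, of the best symmetric interpolation filter with lags $|i|<\lceil\gamma m/8\rceil$ chosen in hindsight.
\end{remark}

\begin{remark}[Removing the randomization]
One may average $T_n(k)$ over the $N$ values of $U$. The average still has mean at most one at a null date, so Theorem \ref{thm:valid}(ii) is unchanged. By Markov's inequality, it falls below $K/8000$ with at most twice the probability bound of Theorem \ref{thm:power}.
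\end{remark}

\section{General framework}\label{sec:general}

The change need not be a step. Let $\psi=(\psi_0,\ldots,\psi_{l-1})\ne0$ be a known shape, extended by zeros. In this section, $k$ is isolated if
\[
Y_t=\Delta_k\psi_{t-k}+\xi_t\qquad\text{for }|t-k|<d,
\]
and null if also $\Delta_k=0$. For example, $\psi=(1,\ldots,1)/l$ describes a linear transition between two levels. The oracle $s(h)$ is defined by \eqref{eq:oracle} with the constraint $\sum_ia_i\psi_i=1$.

Put $b=m+l-1$, assume $b\le d/2$, and let $N=d-b+1$ and $K=N/b$. The local sample is $x_t=Y_{k+t-U}$ for $2-m\le t\le N+b-1$. Let $\psi^t=(\psi_{i-t})_i$ be the shape placed at $t$. Define the Hankel matrix
\[
H(x)=(x_{i+p}),\qquad 2-m\le i\le N+l-1,\quad 0\le p\le m-1,
\]
which has $N+b-1$ rows. For $1\le t\le N$, the matrix $Q=H(\psi^t)^\top H(\psi^t)$ is Toeplitz and free of $t$. It is positive definite because convolution with $\psi$ is injective. Let $J$ reverse the order of $m$ coordinates, and set
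\begin{equation}\label{eq:general}
\cH(x)=\frac1{\sqrt2}\begin{pmatrix}H(x)\\H(x)J\end{pmatrix}Q^{-1/2},\qquad
G=\cH(x)^\top\cH(x),\qquad B_t=\cH(x)^\top\cH(\psi^t).
\end{equation}
All procedures are defined as before, with $\psi^U$ in place of $e_U$. Section \ref{sec:main} is the case $\psi=(1)$.

\begin{corollary}[General shapes]\label{cor:shape}
Theorem \ref{thm:valid} holds in this setting. So do Theorems \ref{thm:power} and \ref{thm:est} and Corollary \ref{cor:multi}, provided that $l$ does not exceed the argument of $s(\cdot)$ in the statement concerned.
\end{corollary}

\begin{example}[Changes in trend]
Let $Y$ be the second difference of $X$. A change in the slope of a continuous piecewise linear mean adds a constant to one entry of $Y$. The results therefore apply to slope changes whenever the second differences of the noise are stationary.
\end{example}

\begin{example}[General estimators and approximate dates]
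Let $\widehat\theta_j$ be any fixed statistic evaluated on the $j$th of a sequence of equally spaced blocks of equal length. If the data are stationary, so is $\{\widehat\theta_j\}$. Our tests applied to this sequence are then valid, without asymptotic linearity or any condition on the bias.

Suppose further that $Z$ is stationary and that the statistic is location equivariant, like the median or the Hodges--Lehmann estimator. A mean change anywhere in the gap between two blocks adds a step of the same height to $\{\widehat\theta_j\}$. If that step is isolated and $\widehat\theta_j$ has finite variance, Theorems \ref{thm:power} and \ref{thm:est} apply, with the oracle computed for $\{\widehat\theta_j\}$. The date then has to be known only up to the width of the gap.
\end{example}

\section{Discussion and implementation}\label{sec:disc}

\subsection{What cannot be improved}

The next result concerns three features of Section \ref{sec:main}: the length of the list, the factor $\ell^{1/2}$ in \eqref{eq:threshold}, and the event $\Omega$. For a possibly randomized test, let $\pi_k(\Delta)$ be its power against $\mu_i=\Delta1_{\{i>k\}}$.

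\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\cA\subset\{1,\ldots,n-1\}$ be non-empty.
\begin{enumerate}
\item[(i)] Suppose that a test of $H_0$ has level $\alpha$ for every noise satisfying Assumption \ref{as:stat}. Then, for every such noise and every $\Delta$,
\[
\frac1{|\cA|}\sum_{k\in\cA}\pi_k(\Delta)\le\frac{\alpha(n-1)}{|\cA|}.
\]
\item[(ii)] Let $\alpha\le1/24$. There are a noise with centered i.i.d.\ increments and $s(h)\equiv1$, and a $\Delta\ge\frac12(|\cA|/\alpha)^{1/2}$, such that every test with level $\alpha$ under this noise has $|\cA|^{-1}\sum_{k\in\cA}\pi_k(\Delta)\le1/2$.
\item[(iii)] For every estimator $\check\Delta$ of the size of a single change at a given date $k\le n-2$, there are a noise with centered stationary increments and a $\Delta_k\in\{-1,1\}$ such that $\E(\check\Delta-\Delta_k)^2\ge h\,s(h)^2/(4e)>0$ for all $h\ge1$.
\end{enumerate}
\end{theorem}

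By part (i), no valid test is powerful throughout a list much longer than $\alpha n$, however large the change. Together with Corollary \ref{cor:multi}, this identifies $\alpha n$ as the order of the longest searchable list when $d$ is proportional to $n$. A test that scans almost all dates must assume more than stationarity. Part (ii) shows that the factor $(|\cA|/\alpha)^{1/2}$ is needed for a single change even when the noise law is known. Part (iii) shows that Theorem \ref{thm:est}(ii) fails, with any constant, if $\Omega$ is removed.

\subsection{Comparison with existing methods}

Placing the observation of interest at a uniformly random position of a window is the device of \citet{besag1989}. Inverting ranks after a hypothesized correction is the principle of full conformal prediction \citep{vovk2005}, which \citet{chernozhukov2021} applied to interventions. Weighting by an inverse sample covariance goes back to \citet{capon1969}, and averaging over the two directions of time is standard in spectral estimation. The new ingredients are the two deterministic inequalities in Lemmas \ref{lem:max} and \ref{lem:response}. Neither requires $G$ to be close to its expectation.

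Guarantees for individual sequences are known for linear prediction \citep{singer1999,azoury2001}. They have an additive regret proportional to the squared magnitude of the data. Such a term is too large here, because $s(h)^2$ is typically of smaller order than $\E\xi_0^2$. Adaptive filtering results such as \citet{ostrovskii2024} also exploit shift invariance, but concern an unknown structured signal in white Gaussian noise. In our problem the signal has a known shape and the noise is unknown.

\subsection{Computation}

One eigendecomposition of $G$ expresses $L_U(\lambda)^2/V(\lambda)^2$ as a rational function of $\lambda$. A score thus costs $O(Nm^2)$ operations by direct computation, followed by a one-dimensional maximization. No critical values need to be simulated. For a single date, the rank $p$-value is preferable to $1/T_n(k)$ because it is never larger.

\section{Conclusion}

At candidate dates, stationarity of the increments is enough for finite-sample inference on a change. With finite variance and an isolated change, it is also enough to approach the accuracy of GLS. Two limitations remain. First, our constants are large and have not been optimized, and we have not studied the power numerically. The power bounds are informative only for long series, although validity holds for all $n$. Second, we do not know whether the factor $\log(3m)$ in Theorem \ref{thm:est}, which is absent from Theorem \ref{thm:power}, is necessary.

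\appendix
\section{Proofs of theorems}

We work in the setting of Section \ref{sec:general}, so that $K=N/b\ge1$. For steps, take $b=m$, $Q=I$ and $\psi^t=e_t$. Sums over $t$ run from $1$ to $N$. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|$ for the operator or Euclidean norm, and $\preceq$ for the positive semidefinite order. Lemmas \ref{lem:algebra}--\ref{lem:response} hold for every real vector.

\begin{lemma}\label{lem:algebra}
The matrices $B_t$ are symmetric, and the following statements hold.
\begin{enumerate}
\item[(a)] $G(x+y\psi^t)=G+2yB_t+y^2I$ and $B_t(x+y\psi^t)=B_t+yI$ for $y\in\mathbb{R}$.
\item[(b)] $B_t^2\preceq G$ and $\sum_tB_t^2\preceq bG$.
\item[(c)] $\sum_t\{\tr(AB_t)\}^2\le b\tr(AGA)$ for every symmetric matrix $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\cH=\cH(x)$ and $E_t=\cH(\psi^t)$. Since $JQJ=Q$, each of the two halves of $\sqrt2E_t$ has orthonormal columns. In particular, $E_t^\top E_t=I$. The $(p,q)$ entry of $S=H(x)^\top H(\psi^t)$ is $\sum_j\psi_jx_{t+j+p-q}$. So $S$ is Toeplitz and $JSJ=S^\top$. Hence $B_t=Q^{-1/2}(S+S^\top)Q^{-1/2}/2$ is symmetric, and (a) follows from the linearity of $\cH(\cdot)$.

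By symmetry, $B_t^2=\cH^\top E_tE_t^\top\cH$. The matrix $E_tE_t^\top$ is an orthogonal projection. It is dominated by the coordinate projection on the rows $t-m+1\le i\le t+l-1$ of both halves. Each row occurs for at most $b$ values of $t$. So $\sum_tE_tE_t^\top\preceq bI$, which proves (b).

The columns of either half of $\sqrt2E_t$ are translates by $t$ of orthonormal vectors $\phi_1,\ldots,\phi_m\in\mathbb{R}^b$ that do not depend on $t$. For $w\in\mathbb{R}^N$, the convolution map $\phi\mapsto w*\phi$ on $\mathbb{R}^b$ has squared Frobenius norm $b\|w\|^2$. Thus $\sum_j\|w*\phi_j\|^2\le b\|w\|^2$, and so $\|\sum_tw_tE_t\|_F^2\le b\|w\|^2$. By duality, $\sum_t\{\tr(F^\top E_t)\}^2\le b\|F\|_F^2$ for every matrix $F$. Taking $F=\cH A$ proves (c).
\end{proof}

\begin{lemma}[Maximal inequality]\label{lem:max}
For every $x$, $\sum_t\tau_t(x)^2\le3b/2$.
\end{lemma}

\begin{proof}
Let $G$ have eigenvalues $g_j$ and orthonormal eigenvectors $v_j$. If $g_j=0$, then $B_tv_j=0$ by Lemma \ref{lem:algebra}(b). Put $\lambda=e^u$, and let primes denote derivatives in $u$. Then
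\[
f_t:=\frac{L_t}{V}=\sum_{j:g_j>0}w_j\,v_j^\top B_tv_j,\qquad
w_j=\frac{\sqrt\lambda}{(g_j+\lambda)V},\qquad
V'=\sum_j\frac{\lambda g_j}{(g_j+\lambda)^2}.
\]
Since $0\le V'\le V$,
\[
\frac{w_j'}{w_j}=\frac12-\frac{\lambda}{g_j+\lambda}-\frac{V'}{V}\in\Big[-\frac32,\frac12\Big].
\]
Apply Lemma \ref{lem:algebra}(c) to $\sum_jw_jv_jv_j^\top$ and to its derivative. This gives
\[
\sum_tf_t^2\le b\sum_jg_jw_j^2=b\frac{V'}{V^2},\qquad
\sum_t(f_t')^2\le\frac{9b}4\frac{V'}{V^2}.
\]
Each $f_t$ tends to zero as $u\to\pm\infty$, so $\sup_uf_t^2\le\int|f_tf_t'|\,du$. By the Cauchy--Schwarz inequality in $t$, and because $V\ge1$,
\[
\sum_t\tau_t^2\le\frac{3b}2\int_{-\infty}^{\infty}\frac{V'}{V^2}\,du\le\frac{3b}2 .\qedhere
\]
\end{proof}

From now on, $G$ and $B_t$ without an argument refer to a vector $z$, which will be the noise. Put $\nu=1/\tr G^{-1}$, with $\nu=0$ if $G$ is singular. For $a>0$, let $R_a=(G+aI)^{-1}$ and $r(a)=\tr R_a$. Then
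\begin{equation}\label{eq:r}
r(a)\ge\frac1{\nu+a},\qquad\text{and hence}\qquad a\,r(a)\ge\frac12\quad\text{if }a\ge\nu .
\end{equation}
This is clear if $G$ is singular. Otherwise $g_j\ge\nu$, so $(g_j+a)^{-1}\ge g_j^{-1}\nu/(\nu+a)$, and we sum over $j$. Call a position $t$ \emph{regular at} $a$ if
\[
\|B_tR_a\|_F^2\le r(a)/24 .
\]
Call it \emph{regular} if this holds for all positive $a\ge\nu$.

\begin{lemma}\label{lem:regular}
At most $24b$ positions fail to be regular at a given $a$. At most $48b\log(2m)$ positions fail to be regular.
\end{lemma}

\begin{proof}
Let $F_t(a)=\|B_tR_a\|_F^2/r(a)$. By Lemma \ref{lem:algebra}(b),
\[
\sum_tF_t(a)\le b\,\frac{\tr(GR_a^2)}{r(a)}=b\,a\frac{d}{da}\log\{a\,r(a)\}.
\]
The middle expression is at most $b$, which proves the first claim.

For $a'\ge a$, we have $R_{a'}^2\succeq(a/a')^2R_a^2$ and $r(a')\le r(a)$. So $F_t(a')\ge(a/a')^2F_t(a)$, and therefore $F_t(a)\le2\int_a^\infty F_t(a')\,da'/a'$. The function $a\,r(a)$ increases to $m$. By \eqref{eq:r},
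\[
\sum_t\sup_{a\ge\nu,\,a>0}F_t(a)\le2b\int_\nu^\infty\frac{d}{da}\log\{a\,r(a)\}\,da\le2b\log(2m).
\]
The second claim follows.
\end{proof}

\begin{lemma}[Response to a change]\label{lem:response}
Let $y\ne0$. If $t$ is regular at $a=4y^2+\nu$, then
\[
\frac{|y|}{\sqrt{4y^2+\nu}}\le6\,\tau_t(z)+14\,\tau_t(z+y\psi^t).
\]
\end{lemma}

\begin{proof}
Write $B=B_t$, $R=R_a$, $r=r(a)$ and $P=R^{1/2}BR^{1/2}$. By Lemma \ref{lem:algebra}(b), $\pm2\sqrt aB\preceq B^2+aI\preceq G+aI$. Hence $\|2yP\|\le|y|/\sqrt a\le1/2$.

Take $\lambda=a-y^2$, which lies in $[3a/4,a]$. By Lemma \ref{lem:algebra}(a),
\[
W:=\{G(z+y\psi^t)+\lambda I\}^{-1}=R^{1/2}(I+2yP)^{-1}R^{1/2},
\]
so $\frac23R\preceq W\preceq2R$. Moreover,
\[
\tr(BW)=\tr\{P(I+2yP)^{-1}\}=\tr(BR)-2y\tr\{P^2(I+2yP)^{-1}\}.
\]
Since $\tr P^2=\tr(BRBR)\le\|BR\|_F^2\le r/24$, the last term is at most $|y|r/6$ in absolute value. Therefore
\[
|\tr\{(B+yI)W\}|\ge\tfrac23|y|r-\tfrac16|y|r-|\tr(BR)|=\tfrac12|y|r-|\tr(BR)| .
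\]
We also have $1+\lambda\tr W\le2(1+ar)$. Definition \eqref{eq:tau} now gives
\[
\frac4{\sqrt3}\,\tau_t(z+y\psi^t)\ge\frac{\sqrt a\,|\tr\{(B+yI)W\}|}{1+ar}
\ge\frac{|y|}{2\sqrt a}\cdot\frac{ar}{1+ar}-\tau_t(z).
\]
By \eqref{eq:r}, $ar/(1+ar)\ge1/3$. The claim follows because $24/\sqrt3<14$.
\end{proof}

We now use stationarity. Let $z_t=\xi_{k+t-U}$. Under Assumption \ref{as:stat}, the conditional law of $z$ given $U$ does not depend on $U$. So \emph{$z$ and $U$ are independent}, and $z$ is distributed as a segment of $\xi$. If $k$ is isolated, then $x=z+\Delta_k\psi^U$. By Lemma \ref{lem:max},
\begin{equation}\label{eq:mean}
\E\{\tau_U(z)^2\mid z\}\le\frac3{2K}.
\end{equation}

\begin{lemma}\label{lem:nu}
Suppose $\E\xi_0^2<\infty$, $l\le h$ and $2h-1\le m$. Then
\[
\E\nu\le\frac{N+b-1}{m-2h+2}\,s(h)^2 .
\]
In particular, $\E\nu\le5K\,s(h)^2$ if $l\le h=\lceil m/4\rceil$.
\end{lemma}

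\begin{proof}
Let $G_0=Q^{1/2}GQ^{1/2}=\{H(z)^\top H(z)+JH(z)^\top H(z)J\}/2$. The oracle filter has $m'=m-2h+2$ translates $a^1,\ldots,a^{m'}$ in $\mathbb{R}^m$. The second-moment matrix of $\xi$ is symmetric and Toeplitz, so reversing a filter does not change its mean square. Thus $\E(a^{j\top}G_0a^j)=(N+b-1)s(h)^2$.

The corresponding translates $\rho_j$ of $\psi$ are distinct rows of $H(\psi^1)$. So $\sum_j\rho_j\rho_j^\top\preceq Q$, and $\rho_j^\top a^j=1$. If $G$ is invertible, two applications of the Cauchy--Schwarz inequality give
\[
\frac1\nu=\tr(QG_0^{-1})\ge\sum_j\rho_j^\top G_0^{-1}\rho_j\ge\sum_j\frac1{a^{j\top}G_0a^j}\ge\frac{m'^2}{\sum_ja^{j\top}G_0a^j}.
\]
Hence $\nu\le\sum_ja^{j\top}G_0a^j/m'^2$, which also holds if $\nu=0$. Taking expectations proves the first claim. For $h=\lceil m/4\rceil$, use $m'\ge m/2$, $b\le5m/4$ and $N+b-1\le2N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:valid}]
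(i) At a null date, $x=z$. So \eqref{eq:mean} gives $\E T_n(k)\le1$. Given $z$, the variable $U$ is uniform, so the rank $p$-value is valid. For any $x$, Lemma \ref{lem:max} gives $Np(x)\tau_U(x)^2\le3b/2$, that is, $p(x)T_n(k)\le1$.

(ii) The first claim follows from Markov's inequality. Suppose $j\ge1$ dates are reported. Each of them has $1/j\le\alpha T_n(k)/|\cA|$. So the proportion of null dates among them is at most $\alpha|\cA|^{-1}\sum_{k\in\cA\text{ null}}T_n(k)$, whose mean is at most $\alpha$.

(iii) We have $p(x-\Delta_k\psi^U)=p(z)$, and the argument in (i) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Consider three events: $\nu\le\Delta_k^2$; $\tau_U(z)\le1/40$; and $U$ is regular at $4\Delta_k^2+\nu$. The first fails with probability at most $5Ks(\lceil m/4\rceil)^2/\Delta_k^2$, by Lemma \ref{lem:nu}. The second fails with probability at most $2400/K$, by \eqref{eq:mean}. The third fails with probability at most $24/K$, by Lemma \ref{lem:regular} applied conditionally on $z$.

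If all three hold, Lemma \ref{lem:response} gives $14\tau_U(x)\ge5^{-1/2}-6/40$. So $\tau_U(x)>1/50$, and $T_n(k)>K/3750$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
(i) Write $s=s(\lceil m/4\rceil)$. By Lemmas \ref{lem:regular} and \ref{lem:nu} and by \eqref{eq:mean}, the following hold together with probability at least $1-3\beta$: $U$ is regular, $\nu\le5Ks^2/\beta$, and $\tau_U(z)^2\le3/(2\beta K)$.

Let $\delta\in\cC$ with $y=\Delta_k-\delta\ne0$. By Theorem \ref{thm:valid}(i), $\tau_U(z+y\psi^U)^2\le3/(2\alpha K)\le3/(2\beta K)$. Lemma \ref{lem:response} gives
\[
y^2\le\frac{600}{\beta K}(4y^2+\nu).
\]
Since $\beta K\ge4000$, it follows that $y^2\le1500\nu/(\beta K)\le7500s^2/\beta^2$.

(ii) Let $0<\eta\le1/100$ and $\tau=\tau_U(z)$. Let $\Omega$ be the event that $U$ is regular, that $\tau\le\eta$, and that $\nu\|B_UG^{-1}\|_F^2\le\eta^2$ in case $\nu>0$. By Lemma \ref{lem:algebra}(b), $\sum_t\nu\|B_tG^{-1}\|_F^2\le b$. Together with Lemma \ref{lem:regular} and \eqref{eq:mean}, this gives
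\begin{equation}\label{eq:omega}
\pr(\Omega^c\mid z)\le\frac{48\log(2m)+2.5\,\eta^{-2}}{K}.
\end{equation}

We first bound $\widehat\Delta$ on $\Omega$. If $\tau_U(z+y\psi^U)\le\tau$, Lemma \ref{lem:response} gives $y^2\le400\tau^2(4y^2+\nu)$, and hence
\begin{equation}\label{eq:pilot}
|y|\le22\,\tau\sqrt\nu .
\end{equation}
The function $\tau_U(\cdot)$ is lower semicontinuous, being a supremum of continuous functions. So the smallest minimizer $\widehat\Delta$ exists, and $y=\Delta_k-\widehat\Delta$ satisfies \eqref{eq:pilot}. If $\nu=0$, then $y=0$, the matrix $G(\widehat x)=G$ is singular, and $\widetilde\Delta=\Delta_k$.

Next suppose $\nu>0$, and rescale the data so that $\nu=1$. Put $P=G^{-1/2}B_UG^{-1/2}$. Then $\|P\|_F\le\|B_UG^{-1}\|_F\le\eta$ and $\|G^{-1}\|_F\le\tr G^{-1}=1$. By Lemma \ref{lem:algebra}(a),
\[
G(\widehat x)=G^{1/2}(I+D)G^{1/2},\qquad D=2yP+y^2G^{-1}.
\]
By \eqref{eq:pilot}, $\|D\|_F\le24\eta|y|\le528\eta\tau\le528\eta^2<1/2$. So $W=G(\widehat x)^{-1}$ exists, $\tr W\ge1/(1+528\eta^2)$, and
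\[
|\tr(B_UW)-\tr P|=|\tr\{PD(I+D)^{-1}\}|\le1056\,\eta^2\tau .
\]
Since $B_U(\widehat x)=B_U+yI$, definition \eqref{eq:est} gives $\widetilde\Delta-\Delta_k=\tr(B_UW)/\tr W$. In the original scale, we have shown that on $\Omega$,
\[
|\widetilde\Delta-\Delta_k|\le(1+528\eta^2)\big\{\nu\,|\tr(B_UG^{-1})|+1056\,\eta^2\tau\sqrt\nu\big\}.
\]
By Lemma \ref{lem:algebra}(c), the conditional mean square of $\nu\tr(B_UG^{-1})$ given $z$ is at most $\nu/K$. Minkowski's inequality and \eqref{eq:mean} then yield
\begin{equation}\label{eq:pathwise}
\E\{(\widetilde\Delta-\Delta_k)^21_\Omega\mid z\}\le(1+C_1\eta^2)\,\nu/K
\end{equation}
for an absolute constant $C_1\ge1000$.

Take $\eta^2=\gamma/(10C_1)$. If the constant in the theorem is large enough, then \eqref{eq:omega} is at most $\gamma$ and $1/K\le\gamma/10$. For $h=\lceil\gamma m/8\rceil$, we have $b\le(1+\gamma/8)m$ and $m-2h+2\ge(1-\gamma/4)m$. By Lemma \ref{lem:nu}, the mean of \eqref{eq:pathwise} is at most
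\[
\frac{(1+\gamma/10)^2(1+\gamma/8)}{1-\gamma/4}\,s(h)^2 .
\]
The factor is convex in $\gamma\in[0,1]$, equals $1$ at $0$, and is below $2$ at $1$. So it is at most $1+\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) Let $\kappa$ be uniform on $\{1,\ldots,n-1\}$ and independent of the noise. The sequence $\xi_t+\Delta1_{\{t\equiv\kappa\ (\mathrm{mod}\ n-1)\}}$ is stationary. So $Z_i+\Delta1_{\{i>\kappa\}}$, $1\le i\le n$, is a noise satisfying Assumption \ref{as:stat}. The rejection probability under this noise is $(n-1)^{-1}\sum_{k=1}^{n-1}\pi_k(\Delta)$, which must be at most $\alpha$.

(ii) Let $\theta=4\alpha/|\cA|$ and $\Delta=\{\theta(1-\theta)\}^{-1/2}$. Take $Z_1=0$ and $\xi_t=\Delta(\zeta_t-\theta)$, where the $\zeta_t$'s are i.i.d.\ Bernoulli$(\theta)$. Then $s(h)=1$ for all $h$. Let $\varphi\in[0,1]$ be the test function evaluated on the null data. On the event $\zeta_k=0$, adding the change at $k$ has the same effect as setting $\zeta_k=1$. So $\pi_k(\Delta)\le\theta+\E(\varphi\zeta_k)/\theta$.

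With $S=\sum_{k\in\cA}\zeta_k$, we have $\varphi S\le\varphi+S(S-1)/2$. The average power is therefore at most
\[
\theta+\frac{\alpha+(|\cA|\theta)^2/2}{|\cA|\theta}\le\frac14+6\alpha\le\frac12 .
\]

(iii) Let the $\varepsilon_t$'s be i.i.d., equal to $1$ and $-1$ with probability $1/(2n)$ each, and zero otherwise. Consider two models with $X_1=0$. In the first, $\xi_t=\varepsilon_{t-1}+\varepsilon_t$ and $\Delta_k=-1$. In the second, $\xi_t=\varepsilon_{t-1}-\varepsilon_t$ and $\Delta_k=1$. In the second model the oracle is a difference of two means of white noise, so $s(h)^2=2/(nh)$. Alternating the signs of the filter gives the same value in the first.

With probability at least $1/(2en)$, we have $\varepsilon_k=1$ and all other $\varepsilon_0,\ldots,\varepsilon_{n-1}$ vanish. Both models then produce $Y=e_{k+1}$. So the mean squared error in one of them is at least $1/(2en)=h\,s(h)^2/(4e)$.
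\end{proof}

\section{Proofs of corollaries}

\begin{proof}[Proof of Corollary \ref{cor:multi}]
Call one of the $M$ dates successful if $T_n(k)\ge2|\cA|/(\alpha M)$. By Theorem \ref{thm:power}, each date fails with probability at most $2500/K+\beta/2\le\beta$. By Markov's inequality, at least $M/2$ dates are successful with probability at least $1-2\beta$. In that case, $T_n\ge1/\alpha$ and every successful date is reported.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:shape}]
The proofs above were given for the matrices \eqref{eq:general}. The restriction on $l$ enters only through Lemma \ref{lem:nu} and the bound on $b$ at the end of the proof of Theorem \ref{thm:est}.
\end{proof}

\end{document}
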